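\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Separating Head and Representation Costs\\ in Multitask Bandits with General Function Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A shared representation should make each of many related bandit tasks as easy as a low-dimensional problem, but existing guarantees for general function classes do not show this. Consider $M$ tasks, played for $T$ steps, whose rewards are linear in an unknown $k$-dimensional representation. The best known regret is $\tilde O(\sqrt{MdT(Mk+L)})$, where $d$ is the eluder dimension and $L$ is the log covering number of the representation class. This bound charges every task $\sqrt{dkT}$, however many tasks there are. We remove $d$ from this charge. For any context sequence fixed in advance, i.i.d.\ noise and $M\ge kL$, we obtain regret
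\[
\tilde O\big(Mk\sqrt T+(Mk)^{3/4}L^{1/4}\sqrt{dT}+M(d+L)\big).
\]
The first term is the regret of an agent that knows the representation. No task diversity or coverage condition is needed. We prove that the $M^{3/4}$ term is unavoidable, with the same dependence on $d$, $L$ and $T$. We also prove that a restriction on the contexts is necessary: if they may depend on past rewards, regret $\Omega(M\sqrt{dkT})$ is unavoidable even for linear representations. The conjecture of Hu et al.\ (2021) that this rate is tight is therefore true for adaptive contexts, and false for oblivious contexts with i.i.d.\ noise.
\end{abstract}

\section{Introduction}

Multitask representation learning trains one feature map on many related tasks and gives each task its own linear head. The expensive part of the model is then paid for once, and each task is left with a small problem. In sequential decision making, this saving should appear as lower regret.

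Lu, Zhao, Du and Huang \cite{lu22} studied it for general function classes. Their agent plays $M$ contextual bandits in parallel for $T$ steps. Every mean reward is linear in the same unknown map $\phi\in\Phi$, which takes values in $\R^k$. Their main theorem bounds the regret of an optimistic algorithm, GFUCB, by
\begin{equation}\label{eq:old}
\tilde O\big(M\sqrt{dkT}+\sqrt{dMTL}\big).
\end{equation}
Here $d$ is the eluder dimension of the reward class and $L$ is the log covering number of $\Phi$. For linear maps on $\R^d$ we have $L=\tilde O(dk)$, and \eqref{eq:old} is the earlier bound of Hu, Chen, Jin, Li and Wang \cite{hu21}.

The first term of \eqref{eq:old} is not shared among the tasks. An agent that knew $\phi$ would pay $\tilde O(k\sqrt T)$ per task, whereas \eqref{eq:old} gives $\sqrt{dkT}$ even as $M\to\infty$. Hu et al.\ noted this gap of $\sqrt{d/k}$ and conjectured that their upper bound is tight. We show that the answer depends on whether the contexts can react to past rewards.

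\subsection{Our Contribution}

\textbf{A Smaller Regret Bound.} Suppose that the contexts and action sets are arbitrary but fixed before play, and that the noise is i.i.d. Theorem 1 gives, with high probability, regret
\[
\tilde O\Big(Mk\sqrt T+\sqrt{\kappa dMT\big(L+\sqrt{MkL}\big)}+M(d+L)\Big),
\]
where $\kappa=k$ for general classes and $\kappa=1$ for linear classes. With many tasks and a long horizon, the regret per task is $\tilde O(k\sqrt T)$. In the linear setting of \cite{hu21}, the bound improves on \eqref{eq:old} as soon as $M\gg d\gg k$ and $T\gg dk$.

\textbf{A Matching Lower Bound.} One might expect the optimal rate to be $Mk\sqrt T+\sqrt{dMTL}$, the cost of the heads plus the cost of the representation. Theorem 2 shows that a third cost, $M^{3/4}L^{1/4}\sqrt{dT}$, is present even with a fixed action set. For constant $k$ this matches Theorem 1.

\textbf{The Price of Adaptive Contexts.} Theorem 3 shows that contexts which depend on past rewards force regret $\Omega(M\sqrt{dkT})$ for every $k\ge2$, even when $\Phi$ consists of at most $d/k$ linear maps. The first term of \eqref{eq:old} therefore cannot be improved without restricting the contexts.

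\section{Related Work}

For linear representations, Yang et al.\ \cite{yang21} and Hu et al.\ \cite{hu21} proved the lower bound $\Omega(Mk\sqrt T+d\sqrt{kMT})$. Yang et al.\ \cite{yang22} attained it when the action set is the unit ball and the matrix of task parameters is well conditioned. Other results use stochastic contexts \cite{cella23}, or an initial exploration phase that identifies the subspace \cite{lin26}. Duong, Wang and Zhang \cite{duong24,duong26} dispense with task diversity when tasks arrive one after another. They obtain $Mk\sqrt T$ plus further terms, one of order $(MT)^{2/3}$, for ellipsoidal action sets and task parameters bounded away from zero.

The closest works are \cite{hu21} and \cite{lu22}, which allow arbitrary action sets and arbitrary heads. The extended version \cite{lu25} of the latter keeps the rate \eqref{eq:old}. We know of no better bound at this level of generality, even for oblivious contexts. Jin \cite{jin26} recently separated oblivious from adaptive action sets in single-task linear bandits with few actions. The separation proved here concerns the cost of an unknown shared representation.

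Our proofs build on several known ideas. The column space of a wide matrix can be estimated when its individual columns cannot \cite{cai18}, and Lemma 1 is a version of this fact for general classes and designs. Auer \cite{auer02} used layers of data to restore independence in bandits. Our width is the sensitivity of \cite{wang20}, and we bound it by the pigeonhole argument of \cite{russo13}. Subtracting a width, so that only the optimal action needs to be covered, comes from offline reinforcement learning \cite{jin21}. Lemma 3 extends the linear information ratio bound of \cite{russo16}. Tilting a posterior by value or regret is the idea behind Feel-Good Thompson sampling \cite{zhang22} and the methods of \cite{foster22,xu23}. Hiding the best action among nearly orthogonal ones, as in Theorem 2, also appears in lower bounds for ridge bandits \cite{raj24}.

\section{Preliminaries}

\subsection{Notations}
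Write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The letter $C$ denotes absolute constants that may change from line to line, and $\tilde O$ hides logarithms. For a list of inputs $D=(x_1,\dots,x_n)$, let $\|g\|_D^2=\sum_jg(x_j)^2$. For a distribution $p$ on inputs, let $p(g)=\E_{x\sim p}\,g(x)$.

\subsection{Multitask Contextual Bandits}
An \emph{input} $x\in\cX$ is a context-action pair. At step $t\in[T]$, each task $i\in[M]$ presents a nonempty set $\cX_{t,i}\subseteq\cX$, which consists of its current context paired with each available action. We take these sets to be finite; no bound depends on their size. The agent chooses $x_{t,i}\in\cX_{t,i}$ for all tasks at once. It then observes the rewards $R_{t,i}=f^{(i)}(x_{t,i})+\eta_{t,i}$. With $x^\star_{t,i}$ a maximizer of $f^{(i)}$ on $\cX_{t,i}$, the regret is
\[
\Reg(T)=\sum_{t=1}^T\sum_{i=1}^M\big(f^{(i)}(x^\star_{t,i})-f^{(i)}(x_{t,i})\big).
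\]
The agent knows a class $\Phi$ of maps from $\cX$ to the unit ball of $\R^k$. The reward class is
\[
\cF=\{x\mapsto\ip{\phi(x)}{w}:\ \phi\in\Phi,\ \|w\|_2\le\sqrt k\}.
\]
Let $T\ge2$, $\delta\in(0,1/2]$ and $\alpha=1/(kMT)$. Let $N$ be the smallest size of a subset of $\Phi$ that is an $\alpha$-cover for the distance $\sup_x\|\phi(x)-\phi'(x)\|_2$. Put $L=\log(NT/\delta)$.

\subsection{Eluder Dimension}
\textbf{Definition 1 \cite{russo13}.} \textit{The eluder dimension $\dim_E(\cF,\epsilon)$ is the largest $m$ for which there are $\epsilon'\ge\epsilon$, inputs $x_1,\dots,x_m$ and functions $h_1,\dots,h_m\in\cF-\cF$ such that}
\[
\sum_{l<j}h_j(x_l)^2\le\epsilon'^2<h_j(x_j)^2\qquad\text{for all }j\in[m].
\]

We treat two cases together.
\begin{itemize}
\item \emph{General case.} The class $\Phi$ is arbitrary. We put $d=\max\{1,\dim_E(\cF,\alpha)\}$ and $\kappa=k$.
\item \emph{Linear case.} The set $\cX$ lies in the unit ball of $\R^d$, where $d\ge k$. Each $\phi\in\Phi$ is a linear map of operator norm at most one. We put $\kappa=1$.
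\end{itemize}

\section{Main Results for Oblivious Contexts}

\subsection{Assumptions}

\textbf{Assumption 1.1 (Shared Representation).} \textit{There are $\phi^\star\in\Phi$ and heads $\theta_i$ with $\|\theta_i\|_2\le\sqrt k$ such that $f^{(i)}=\ip{\phi^\star}{\theta_i}$ and $\sup_x|f^{(i)}(x)|\le1$ for all $i$.}

\medskip\noindent
\textbf{Assumption 1.2 (Noise).} \textit{The variables $\eta_{t,i}$ are i.i.d.\ and satisfy $\E e^{a\eta_{t,i}}\le e^{a^2/2}$ for all $a\in\R$. Their law, including its variance, is unknown.}

\medskip\noindent
\textbf{Assumption 1.3 (Oblivious Contexts).} \textit{The sets $\cX_{t,i}$ are fixed before play. The agent first sees $\cX_{t,i}$ at step $t$.}

\medskip
The first two assumptions follow the model described in \cite{lu22}. That paper does not specify how contexts arise, so Assumption 1.3 is an addition. It allows worst-case sequences that differ between tasks and depend on the true parameters. By conditioning, it also covers random contexts that are independent of the noise and of the agent's randomization.

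\subsection{Algorithm Details}

The algorithm has $J=\lceil\log_2T\rceil$ layers, and each step is given to a random layer. A layer uses some of its steps to train a posterior. It holds out the others to estimate the span of the representation. The estimate made by layer $\ell+1$ is used by layer $\ell$. The parameters $\lambda,\mu,\tau$ are set in Appendix A.1.

\begin{algorithm}[ht]
\caption{Layered Posterior Sampling}
\begin{algorithmic}[1]
\STATE Put $\pi_\ell=2^{-\ell-1}$ for $\ell<J$ and $\pi_J=2^{-J}$. Set all weights to $1$.
\FOR{$t=1,\dots,T$}
\STATE Receive the sets $\cX_{t,i}$, $i\in[M]$.
\STATE Independently of the past, put $t$ in one of the sets $\cT_\ell$ (training) or $\cH_\ell$ (holdout), $\ell\in[J]$. Each of $\cT_\ell$ and $\cH_\ell$ has probability $\pi_\ell$.
\STATE For the chosen $\ell$, draw $x_{t,i}\sim p^\ell_{t,i}$ independently over $i$. Observe the rewards.
\STATE If $t\in\cT_\ell$, update the weights of layer $\ell$ by \eqref{eq:update}. All other weights stay unchanged.
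\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Candidates.} Let $\Phi_0\subseteq\Phi$ be an $\alpha$-cover of size $N$. Let $W$ be a maximal $\alpha$-separated subset of $\{w:\|w\|_2\le\sqrt k\}$ that contains $0$. Put $W_\phi=\{w\in W:\sup_x|\ip{\phi(x)}{w}|\le1\}$. A \emph{candidate} is a pair $f=(\phi,w)$ with $\phi\in\Phi_0$ and $w\in W_\phi$. We write $f(x)=\ip{\phi(x)}{w}$.

\textbf{Span estimate.} Let $D^\ell_{t,i}$ list the inputs of task $i$ at the steps of $\cH_\ell$ before $t$. Let $n$ be the length of this list and $y_i\in\R^n$ the vector of its rewards. Suppose that $n\ge2k$. For $\phi\in\Phi_0$, let $G_i\in\R^{n\times k}$ have rows $\phi(x)^\top$, $x\in D^\ell_{t,i}$. Define
\begin{equation}\label{eq:span}
A_i(\phi)=I-G_i\Big(G_i^\top G_i+\frac{I}{Mk}\Big)^{-1}G_i^\top,
\qquad
\hat\phi^\ell_t\in\mathop{\mathrm{argmin}}_{\phi\in\Phi_0}\sum_{i=1}^M\frac{n-k}{\tr A_i(\phi)}\,y_i^\top A_i(\phi)y_i .
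\end{equation}
This is ridge regression with a correction for degrees of freedom. The distance of a candidate from the estimated span, and the uncertainty of an input, are
\begin{align}
\rho^\ell_{t,i}(f)&=\frac1M+\min_{v\in\R^k}\Big\{\|f-\ip{\hat\phi^\ell_t}{v}\|^2_{D^\ell_{t,i}}+\frac{\|v\|_2^2}{Mk}\Big\},\label{eq:rho}\\
b^\ell_{t,i}(x)&=1\wedge\mu\,u(x;D^\ell_{t,i})^2 .\notag
\end{align}
The width $u$ is given by
\[
u(x;D)^2=
\begin{cases}
\displaystyle\sup_{h\in\cF-\cF}\frac{h(x)^2}{(M^2T)^{-1}+\|h\|_D^2}&\text{in the general case},\\[3mm]
x^\top V_D^{-1}x,\quad V_D=\dfrac{I}{4M^2kT}+\sum_{x'\in D}x'x'^\top&\text{in the linear case}.
\end{cases}
\]
If $n<2k$, or if $\ell=J+1$, we set $\rho^\ell_{t,i}\equiv0$ and $b^\ell_{t,i}\equiv1$.

\textbf{Action distribution.} Layer $\ell$ adds to each candidate the shaping term
\[
s^\ell_{t,i}=64\,b^\ell_{t,i}-8\,b^{\ell+1}_{t,i}.
\]
Let $x_f$ maximize $f+s^\ell_{t,i}$ over $\cX_{t,i}$, with ties broken by a fixed rule. The layer keeps a weight $\omega^\ell_{t,i}(f)$ for each task and candidate, and forms
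\[
Z^\ell_{t,i}(\phi)=\sum_{w\in W_\phi}\omega^\ell_{t,i}(\phi,w),\qquad
q^\ell_t(\phi)\propto\prod_{i=1}^MZ^\ell_{t,i}(\phi)^\tau,\qquad
P^\ell_{t,i}(\phi,w)=q^\ell_t(\phi)\frac{\omega^\ell_{t,i}(\phi,w)}{Z^\ell_{t,i}(\phi)} .
\]
The distribution $p^\ell_{t,i}$ is the law of $x_f$ for $f\sim P^\ell_{t,i}$. Its shaped regret under a candidate $f$ is
\[
\Delta^\ell_{t,i}(f)=(f+s^\ell_{t,i})(x_f)-p^\ell_{t,i}(f+s^\ell_{t,i})\in[0,74].
\]
At a training step, the weights are updated by
\begin{equation}\label{eq:update}
\omega^\ell_{t+1,i}(f)=\omega^\ell_{t,i}(f)\exp\Big(\lambda\Delta^\ell_{t,i}(f)-\frac{32\lambda\kappa}{\mu}\rho^{\ell+1}_{t,i}(f)-\frac14\big(f(x_{t,i})-R_{t,i}\big)^2\Big).
\end{equation}

\textbf{Intractability.} The algorithm enumerates a cover of $\Phi$. As in \cite{hu21,lu22}, the guarantee is statistical, and we make no claim about running time.

\textbf{Mechanism.} Estimating all $M$ reward functions costs squared error of order $Mk+L$, and \eqref{eq:old} multiplies all of this error by $d$. Estimating only a span that nearly contains them costs $L+\sqrt{MkL}$. The reason is that every representation fits the same amount of noise on average, so only the fluctuations matter. Our algorithm multiplies this smaller error by $\kappa d$, and the larger error by $k$. The span estimate needs inputs that are independent of their own noise. The layers provide this, since no layer uses its own holdout rewards.

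\subsection{Regret Bound}

\textbf{Theorem 1.} \textit{Under Assumptions 1.1 to 1.3, with probability at least $1-\delta$, Algorithm 1 satisfies}
\[
\Reg(T)\le C\log^2(2kMT)\Big(Mk\sqrt T+\sqrt{\kappa dMT\big(L+\sqrt{MkL}\big)}+M(d+L)\Big).
\]

The proof is in Appendix A. The first term of \eqref{eq:old} dominates when $Mk\ge L$. In that regime, the ratio of our bound to \eqref{eq:old} is
\[
\tilde O\bigg(\sqrt{\frac kd}+\Big(\frac{\kappa^2L}{Mk}\Big)^{1/4}+\frac{d+L}{\sqrt{dkT}}\bigg).
\]
For general classes and long horizons, the improvement thus begins at $M\approx kL$ and grows to the full factor $\sqrt{d/k}$. For smaller $M$ we do not improve \eqref{eq:old} in the general case.

For the class of all linear maps, $L=\tilde O(dk)$ and $\kappa=1$, so Theorem 1 reads
\begin{equation}\label{eq:linear}
\Reg(T)=\tilde O\big(Mk\sqrt T+(Md)^{3/4}\sqrt{kT}+d\sqrt{kMT}+Mdk\big).
\end{equation}
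The bound of \cite{hu21} is below the trivial order $MT$ only if $T\ge dk$, and then \eqref{eq:linear} is never worse, up to logarithms. For $M\ge d$ it is better by the factor $\min\{(d/k)^{1/2},(M/d)^{1/4},(T/(dk))^{1/2}\}$.

The next theorem, proved in Appendix B.1, shows that the middle term of Theorem 1 has the right form.

\medskip\noindent
\textbf{Theorem 2.} \textit{Let $k\ge1$ and $d\ge4$ be integers, and let $4\log(2MT)\le L_0\le d$. There are a finite set $\cX$ and a class $\Phi$, with $\log|\Phi|\le L_0$ and $\dim_E(\cF,\epsilon)\le200d$ for all $\epsilon>0$, such that the following holds. For every algorithm, some instance satisfying Assumption 1.1, with standard Gaussian noise and $\cX_{t,i}=\cX$, has}
\[
\E\Reg(T)\ge\frac1{16}\min\Big\{MT,\ \sqrt{dMT\big(L_0+\sqrt{ML_0}\big)}\Big\}.
\]

\textbf{Remark.} For large $T$, the term $Mk\sqrt T$ is needed even when $\phi^\star$ is known \cite{yang21,hu21}. Hence, for constant $k$ and in the range of Theorem 2, Theorem 1 is minimax optimal up to logarithms and the additive term $M(d+L)$. That term is also needed when $L$ is of order $d$. To see this, take $\cX=[d]\times\{\pm1\}$ and $\phi_z(c,\sigma)=\sigma z_ce_1$ for $z\in\{\pm1\}^d$. The eluder dimension is at most $d$, because no context $c$ can repeat in Definition 1. Let $z$ be uniform, let every head be $e_1$, and show context $t$ to all tasks at each step $t\le d$. Each of these steps costs $M$ in expectation.

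\section{Main Results for Adaptive Contexts}

\subsection{Assumptions}
We keep Assumption 1.1 and replace Assumption 1.3 by the following.

\medskip\noindent
\textbf{Assumption 2.1 (Adaptive Contexts).} \textit{Each set $\cX_{t,i}$ is a function of the inputs and rewards before step $t$.}

\medskip
We consider two reward models: (a) rewards in $\{\pm1\}$ with mean $f^{(i)}(x_{t,i})$, drawn independently given the inputs and the past; (b) i.i.d.\ standard Gaussian noise. Both meet the conditional sub-Gaussian assumption of \cite{hu21,lu22}. Model (b) also meets Assumption 1.2.

\subsection{Regret Bound}

\textbf{Theorem 3.} \textit{Let $2\le k\le d$ and $M\ge1$. Suppose that $T\ge dk$ in model (a), or that $T\ge Md^2k^2$ in model (b). There are a linear class on $\R^d$ with $|\Phi|\le d/k$, and a context rule satisfying Assumption 2.1, such that for every algorithm some instance with $\|\theta_i\|_2\le1$ has}
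\[
\E\Reg(T)\ge\frac1{24}M\sqrt{dkT}.
\]

The proof is in Appendix B.2. The environment uses one coordinate of the representation as an intercept. For every possible representation, it subtracts the posterior mean reward from each action. The observations then look like pure noise whichever representation is true, so additional tasks do not help to identify it.

\medskip
\textbf{Remark.} Combined with the lower bound $\Omega(d\sqrt{kMT})$ of \cite{hu21}, Theorem 3 proves the conjecture of that paper for adaptive contexts and $k\ge2$. Bound \eqref{eq:linear} disproves it for oblivious contexts with i.i.d.\ noise. The two behaviors occur for the same class and the same noise. In model (b) with $M\ge d^2$, the class of Theorem 3 has regret $\Omega(M\sqrt{dkT})$ under adaptive contexts, while Theorem 1 gives $\tilde O(Mk\sqrt T)$ under oblivious ones.

\section{Conclusion}
With oblivious contexts, many tasks and a long horizon, an unknown representation from a general class costs each task no more than a known one, up to logarithms. The excess regret per task decays as $M^{-1/4}$, and this exponent is optimal. With adaptive contexts, a factor $\sqrt{d/k}$ remains for any number of tasks.

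Several questions are left open. For general classes, the middle term of Theorem 1 exceeds the lower bound by a factor of at most $k^{3/4}$. The class in Theorem 2 is nonlinear, so we do not know whether the second term of \eqref{eq:linear} is optimal. Our upper bound does not cover noise whose variance depends on the input. Nor does it cover MDPs, whose states depend on earlier actions.

\begin{thebibliography}{99}\small
\bibitem{lu22} R. Lu, A. Zhao, S. S. Du and G. Huang. Provable general function class representation learning in multitask bandits and MDPs. NeurIPS, 2022. arXiv:2205.15701.
\bibitem{hu21} J. Hu, X. Chen, C. Jin, L. Li and L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021. arXiv:2102.04132.
\bibitem{yang21} J. Yang, W. Hu, J. D. Lee and S. S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
\bibitem{yang22} J. Yang, Q. Lei, J. D. Lee and S. S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
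\bibitem{cella23} L. Cella, K. Lounici, G. Pacreau and M. Pontil. Multi-task representation learning with stochastic linear bandits. AISTATS, 2023.
\bibitem{lin26} J. Lin and S. Moothedath. RepUCB: Representation learning-based UCB for heterogeneous multi-task linear bandits. arXiv:2604.00531, 2026.
\bibitem{duong24} T. Duong, Z. Wang and C. Zhang. Beyond task diversity: Provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
\bibitem{duong26} T. Duong, Z. Wang and C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
\bibitem{lu25} R. Lu, Y. Yue, A. Zhao, S. S. Du and G. Huang. Towards understanding the benefit of multitask representation learning in decision process. arXiv:2503.00345, 2025.
\bibitem{jin26} T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.
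\bibitem{cai18} T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. Annals of Statistics, 2018.
\bibitem{auer02} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. JMLR, 2002.
\bibitem{wang20} R. Wang, R. Salakhutdinov and L. F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. NeurIPS, 2020.
\bibitem{russo13} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. NeurIPS, 2013.
\bibitem{jin21} Y. Jin, Z. Yang and Z. Wang. Is pessimism provably efficient for offline RL? ICML, 2021.
\bibitem{russo16} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
\bibitem{zhang22} T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. SIAM Journal on Mathematics of Data Science, 2022.
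\bibitem{foster22} D. J. Foster, A. Rakhlin, A. Sekhari and K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
\bibitem{xu23} Y. Xu and A. Zeevi. Bayesian design principles for frequentist sequential learning. ICML, 2023.
\bibitem{raj24} N. Rajaraman, Y. Han, J. Jiao and K. Ramchandran. Statistical complexity and optimal algorithms for nonlinear ridge bandits. Annals of Statistics, 2024.
\bibitem{rv13} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-Gaussian concentration. Electronic Communications in Probability, 2013.
\bibitem{aps11} Y. Abbasi-Yadkori, D. P\'al and C. Szepesv\'ari. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
\end{thebibliography}

\appendix

\section{Bandit Regret Bound Analysis}

\subsection{Algorithm Procedure}
Put $\Lambda=\log(2kMT)$ and $\gamma=L+\sqrt{MkL}$. The parameters are
\[
\lambda=\frac1{2400}\wedge\sqrt{\frac{Mk+L}{kMT}},\qquad
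\tau=1\wedge\frac1{1200\lambda M},\qquad
\mu=\max\Big\{1,\sqrt{\frac{\kappa T\gamma}{Md}}\Big\}.
\]
Let
\[
\Gamma=\Lambda\big(Mk\sqrt T+\sqrt{\kappa dMT\gamma}+M(d+L)\big).
\]
Since $J\le C\Lambda$, it suffices to prove $\Reg(T)\le CJ\Gamma$. A volume argument gives $\log|W|\le Ck\Lambda$. Using $k\le\kappa d$ and $1/(\tau\lambda)\le1/\lambda+1200M$, we get
\begin{equation}\label{eq:tuning}
\frac{L}{\tau\lambda}+\frac{M\log|W|}{\lambda}+\lambda kMT+\frac{\kappa T\gamma}{\mu}+M\mu d\Lambda\le C\Gamma .
\end{equation}

We next fix candidates that approximate the truth. Choose $\phi^\circ\in\Phi_0$ within $\alpha$ of $\phi^\star$, and $w_i^\circ\in W$ within $\alpha$ of $(1-2\sqrt k\alpha)\theta_i$. The function $f_i^\circ=\ip{\phi^\circ}{w_i^\circ}$ is uniformly within $2\sqrt k\alpha\le1$ of $(1-2\sqrt k\alpha)f^{(i)}$. It is therefore a candidate, and
\begin{equation}\label{eq:approx}
\sup_x|f_i^\circ(x)-f^{(i)}(x)|\le4\sqrt k\alpha\le\frac4{MT}.
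\end{equation}

The quantities $p^\ell_{t,i}$, $b^\ell_{t,i}$, $\rho^\ell_{t,i}$ and $\Delta^\ell_{t,i}$ are defined for every layer at every step. They are determined before step $t$ is assigned to a layer.

We apply each concentration inequality below with failure probability $e^{-5L}\le\delta/(128NT^2)$. There are at most $9NT^2$ applications, so the probabilities stated follow by a union bound. Besides the usual sub-Gaussian bounds, we use two inequalities.

First, the Hanson--Wright inequality \cite{rv13} says the following. If $\eta$ has independent, centered, $1$-sub-Gaussian coordinates and $B$ is a fixed matrix, then with this failure probability
\begin{equation}\label{eq:hw}
|\eta^\top B\eta-\E\,\eta^\top B\eta|\le C\big(\|B\|_F\sqrt L+\|B\|_{\mathrm{op}}L\big).
\end{equation}
Second, let $Y_t\in[0,H]$ be adapted, with conditional means $\bar Y_t$. Each of
\begin{equation}\label{eq:chernoff}
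\sum_tY_t\le2\sum_t\bar Y_t+5HL,\qquad \sum_t\bar Y_t\le2\sum_tY_t+10HL
\end{equation}
holds with this failure probability. This follows from Markov's inequality and the bounds $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$.

\subsection{Main Proof Sketch}
The first lemma says that the estimated span nearly contains the true functions. It is the only place where we use obliviousness and the equality of the noise variances.

\medskip\noindent
\textbf{Lemma 1.} \textit{With probability at least $1-\delta/3$, we have $\sum_i\rho^\ell_{t,i}(f_i^\circ)\le C\gamma$ for all $\ell$ and $t$.}

\medskip
The second bounds the widths along any sequence.

\medskip\noindent
\textbf{Lemma 2.} \textit{For any inputs $x_1,\dots,x_n$ with $n\le T$,}
\[
\sum_{j=1}^n\big(1\wedge u(x_j;(x_1,\dots,x_{j-1}))^2\big)\le Cd\Lambda .
\]

The third says that candidates near the estimated span can be explored as in a $k$-dimensional linear bandit.

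\medskip\noindent
\textbf{Lemma 3.} \textit{Fix $\ell\in[J+1]$, $t$ and $i$, and write $\rho=\rho^\ell_{t,i}$ and $b=b^\ell_{t,i}$. Let $f,f'$ be independent draws from any distribution on candidates, and let $f\mapsto x_f$ be any assignment of inputs. For every function $g:\cX\to\R$,}
\[
\E\big[f(x_f)-f(x_{f'})\big]\le\sqrt{k\,\E\big[(f-g)(x_{f'})^2\big]}+\frac{2\kappa}{\mu}\E\rho(f)+2\,\E b(x_f).
\]

The fourth turns this into a bound on the shaped regret of each layer.

\medskip\noindent
\textbf{Lemma 4.} \textit{With probability at least $1-\delta/3$, for all $\ell\in[J]$,}
\[
\sum_{t\in\cT_\ell}\sum_{i=1}^M\Big(\Delta^\ell_{t,i}(f_i^\circ)-8\,p^\ell_{t,i}(b^{\ell+1}_{t,i})-\frac{32\kappa}{\mu}\rho^{\ell+1}_{t,i}(f_i^\circ)\Big)\le C\Gamma .
\]

It remains to remove the shaping. Because of the term $-8b^{\ell+1}$, layer $\ell$ pays for the uncertainty of layer $\ell+1$ only at the optimal inputs. Because of the term $64b^\ell$, its guarantee also bounds its own uncertainty at those inputs. These quantities telescope over the layers.

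\subsection{Detailed Proof}

\textit{Proof of Lemma 1.}
Realize each draw $x_{t,i}$ by its own uniform random seed. Condition on all seeds and on the assignment of steps to the sets $\cT_j,\cH_j$. Layer $j$ uses only the inputs in $\cH_j$, and the inputs and rewards in $\cT_j$ and $\cH_{j+1}$. We argue by downward induction on $j$ and, within a layer, by induction on time. This shows that the inputs of layer $j$ are determined by the noise in the sets $\cT_{j'}$ with $j'\ge j$ and $\cH_{j'}$ with $j'>j$.

Fix $\ell$ and $t$, and condition also on all noise outside $\cH_\ell$. The lists $D^\ell_{t,i}$ are now deterministic, and their noise is still i.i.d. If $n<2k$, there is nothing to prove, so let $n\ge2k$.

The matrix $A_i(\phi)$ satisfies
\begin{equation}\label{eq:ridge}
z^\top A_i(\phi)z=\min_v\Big\{\|z-G_iv\|_2^2+\frac{\|v\|_2^2}{Mk}\Big\},\qquad 0\preceq A_i(\phi)\preceq I,\qquad n-k\le\tr A_i(\phi)\le n .
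\end{equation}
Hence the factors $(n-k)/\tr A_i(\phi)$ lie in $[1/2,1]$. Let $A(\phi)$ be block diagonal with blocks $(n-k)A_i(\phi)/\tr A_i(\phi)$. Then $0\preceq A(\phi)\preceq I$ and $\tr(I-A(\phi))=Mk$, so $\|I-A(\phi)\|_F^2\le Mk$. It follows that $A(\phi)-A(\phi^\circ)$ has trace zero, operator norm at most $1$, and Frobenius norm at most $2\sqrt{Mk}$.

Stack the rewards as $y=\bar y+\eta$, where $\bar y$ is the vector of means. Put $Q(\phi)=\bar y^\top A(\phi)\bar y$, so that $\|A(\phi)\bar y\|_2^2\le Q(\phi)$. The noise variances are equal, so a quadratic form in $\eta$ with trace zero has mean zero. By the sub-Gaussian tail bound and \eqref{eq:hw}, for all $\phi\in\Phi_0$,
\[
|\bar y^\top A(\phi)\eta|\le C\sqrt{L\,Q(\phi)},\qquad|\eta^\top(A(\phi)-A(\phi^\circ))\eta|\le C\gamma .
\]
The estimate $\hat\phi=\hat\phi^\ell_t$ minimizes $y^\top A(\phi)y$. Therefore
\[
Q(\hat\phi)\le Q(\phi^\circ)+C\sqrt{L\,Q(\hat\phi)}+C\sqrt{L\,Q(\phi^\circ)}+C\gamma .
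\]
Taking $v=w_i^\circ$ in \eqref{eq:ridge} and using \eqref{eq:approx} gives $Q(\phi^\circ)\le16/(MT)+1\le9$. Thus $Q(\hat\phi)\le C\gamma$. Finally, \eqref{eq:ridge}, \eqref{eq:approx} and the triangle inequality for the seminorm defined by $A_i(\hat\phi)$ give
\[
\sum_i\rho^\ell_{t,i}(f^\circ_i)\le1+4Q(\hat\phi)+\frac{32}{MT}\le C\gamma .
\]
A union bound over $\ell$ and $t$ completes the proof. \qed

\bigskip\noindent
\textit{Proof of Lemma 2.}
In the linear case, the elliptical potential lemma \cite[Lemma 11]{aps11} bounds the sum by
\[
2\log\frac{\det V_{(x_1,\dots,x_n)}}{\det V_\emptyset}\le2d\log(1+4M^2kT^2).
\]

In the general case, write $u_j$ for the $j$th width and put $c=1/(M^2T)$. Fix $a\in[1/T,1]$. If $u_j^2>a$, some $h\in\cF-\cF$ has $h(x_j)^2>a(c+\sum_{l<j}h(x_l)^2)$. The set $\cF-\cF$ is closed under multiplication by scalars in $[0,1]$. Dividing $h$ by $(1+\sum_{l<j}h(x_l)^2/c)^{1/2}$ therefore gives $h_j\in\cF-\cF$ with
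\[
h_j(x_j)^2>ac,\qquad\sum_{l<j}h_j(x_l)^2\le c .
\]
Place the indices with $u_j^2>a$, in increasing order, into $\lceil1/a\rceil$ buckets. Put $j$ in a bucket on whose current members $l$ the sum of $h_j(x_l)^2$ is at most $ac$. Such a bucket exists by the second inequality.

Each bucket satisfies Definition 1 with $\epsilon'=\sqrt{ac}\ge1/(MT)\ge\alpha$, so it has at most $d$ members. Thus at most $2d/a$ indices have $u_j^2>a$. Integrating over $a\in[0,1]$ bounds the sum by $1+2d\log T$. \qed

\bigskip\noindent
\textit{Proof of Lemma 3.}
If $b\equiv1$, the claim holds because the left side is at most $2$. Otherwise the span estimate $\hat\phi$ is defined. Let $D=D^\ell_{t,i}$ and $u=u(\cdot\,;D)$. Let $v_f$ attain the minimum in \eqref{eq:rho}, and put $r_f=f-\ip{\hat\phi}{v_f}$. Comparison with $v=0$ shows that $\|v_f\|_2^2\le MkT$.

In the general case, it follows that $r_f/\sqrt{MT}\in\cF-\cF$. Hence
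\begin{equation}\label{eq:resid}
r_f(x)^2\le\big(1/M+\|r_f\|_D^2\big)u(x)^2\le\rho(f)\,u(x)^2 .
\end{equation}
In the linear case, $r_f(x)=\ip{z_f}{x}$ with $\|z_f\|_2\le2\sqrt{MkT}$. Then $\|V_D^{1/2}z_f\|_2^2\le1/M+\|r_f\|_D^2\le\rho(f)$, and \eqref{eq:resid} holds again.

Put $\bar f=\E f$ and $\bar r=\E r_f$. The left side of the lemma equals $\E(f-\bar f)(x_f)$. Let $\chi$ be the indicator of $b(x_f)<1$. The event $\chi=0$ contributes at most $2\E[(1-\chi)b(x_f)]$.

Let $\nu$ be the law of $x_f$ restricted to $\{b<1\}$. It is finitely supported and has mass at most one. Let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto the span of the $k$ coordinates of $\hat\phi$. On the support of $\nu$,
\begin{equation}\label{eq:split}
f-\bar f=\Pi(f-\bar f)+(I-\Pi)r_f-(I-\Pi)\bar r .
\end{equation}
If $(\psi_j)$ is an orthonormal basis of the range of $\Pi$, then $|\Pi h(x)|\le\|h\|_\nu(\sum_j\psi_j(x)^2)^{1/2}$ and $\int\sum_j\psi_j^2\,d\nu\le k$. By Cauchy--Schwarz, every family of functions $(h_f)$ therefore satisfies
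\begin{equation}\label{eq:proj}
\E\big[\chi\,|\Pi h_f(x_f)|\big]\le\sqrt{k\,\E\|h_f\|_\nu^2}.
\end{equation}
The mean minimizes squared error, so $\E\|f-\bar f\|_\nu^2\le\E[(f-g)(x_{f'})^2]$. Thus the first term of \eqref{eq:split} contributes at most the square root in the lemma.

For the other two terms, put $S^2=\E\rho(f)\int u^2\,d\nu$. By \eqref{eq:resid}, $\E\|r_f\|^2_\nu\le S^2$. The third term therefore contributes at most $\|\bar r\|_\nu\le S$. We bound the second term in each case.
\begin{itemize}
\item In the general case, \eqref{eq:resid} gives $\E[\chi|r_f(x_f)|]\le S$, and \eqref{eq:proj} gives $\E[\chi|\Pi r_f(x_f)|]\le\sqrt kS$.
\item In the linear case, let $\xi$ be the result of applying $I-\Pi$ to each coordinate of the map $x\mapsto V_D^{-1/2}x$. Then $(I-\Pi)r_f=\ip{V_D^{1/2}z_f}{\xi}$ and $\int\|\xi\|_2^2\,d\nu\le\int u^2\,d\nu$. By Cauchy--Schwarz, the contribution is at most $S$.
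\end{itemize}
In both cases, the last two terms of \eqref{eq:split} contribute at most $3\sqrt\kappa S$. Since $u^2=b/\mu$ on the support of $\nu$,
\[
3\sqrt\kappa S=3\sqrt{\frac\kappa\mu\E\rho(f)\cdot\E[\chi b(x_f)]}\le\frac{2\kappa}\mu\E\rho(f)+2\E[\chi b(x_f)] .
\]
Adding the contributions proves the lemma. \qed

\bigskip\noindent
\textit{Proof of Lemma 4.}
Fix $\ell$ and omit it from the notation, writing $b$ and $\rho$ for $b^{\ell+1}$ and $\rho^{\ell+1}$. For the analysis, multiply the update \eqref{eq:update} by $\exp(\eta_{t,i}^2/4)$. This factor is common to all candidates, so it changes none of the distributions. With $h=f-f^{(i)}$, the update factor becomes
\[
\exp\Big(\lambda\Delta_{t,i}(f)-\frac{32\lambda\kappa}\mu\rho_{t,i}(f)-\frac{h(x_{t,i})^2}4+\frac{h(x_{t,i})\eta_{t,i}}2\Big).
\]
We track the potential $\Psi_t=\sum_{\phi\in\Phi_0}\prod_iZ_{t,i}(\phi)^\tau$. We use twice the inequality
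\begin{equation}\label{eq:elem}
e^{a-z}\le e^{-z}+e^a-1\le1+2a-\tfrac12(z\wedge1)\qquad(0\le a\le1,\ z\ge0).
\end{equation}

\emph{Step 1: one update.} Condition on the past and on $t\in\cT_\ell$, and omit $t$ where possible. Write $\E_i$ for expectation over $f\sim P_{i}$. Since $h^2\le4$,
\[
\E_{x\sim p_i,\,\eta}\,e^{-h(x)^2/4+h(x)\eta/2}\le p_i(e^{-h^2/8})\le1-p_i(h^2)/16\le e^{-p_i(h^2)/16}.
\]
Define
\[
z_i(f)=\frac{32\lambda\kappa}\mu\rho_i(f)+\frac1{16}p_i\big((f-f^{(i)})^2\big).
\]
As $\lambda\Delta_i\in[0,1]$, inequality \eqref{eq:elem} gives, for each $\phi$,
\[
\E\frac{Z_{t+1,i}(\phi)}{Z_{t,i}(\phi)}\le\E_i\big[e^{\lambda\Delta_i-z_i}\mid\phi\big]\le\exp\Big(2\lambda\E_i[\Delta_i\mid\phi]-\tfrac12\E_i[z_i\wedge1\mid\phi]\Big).
\]
These ratios are conditionally independent over $i$, and the map $y\mapsto y^\tau$ is concave. Put $Y(\phi)=\frac\tau2\sum_i\E_i[z_i\wedge1\mid\phi]$. Since $148\tau\lambda M\le1$, a second use of \eqref{eq:elem} gives
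\begin{equation}\label{eq:onestep}
\E\frac{\Psi_{t+1}}{\Psi_t}\le\E_{\phi\sim q}\exp\Big(2\tau\lambda\sum_i\E_i[\Delta_i\mid\phi]-Y(\phi)\Big)\le1+4\tau\lambda\sum_i\E_i\Delta_i-\frac12\E_q[Y\wedge1].
\end{equation}

\emph{Step 2: the negative term pays for the regret.} Let $\mathcal G_i$ be the set of candidates $f=(\phi,w)$ with $Y(\phi)\le1$ and $z_i(f)\le1$. Put
\[
\beta_0=q(Y>1),\qquad\beta_i=P_i(Y\le1,\ z_i>1),\qquad e_i=\E_i\big[\mathbf 1_{\mathcal G_i}\,p_i((f-f^{(i)})^2)\big].
\]
Then $P_i(\mathcal G_i)=1-\beta_0-\beta_i$, and
\begin{equation}\label{eq:negative}
\frac12\E_q[Y\wedge1]=\frac{\beta_0}2+\tau\sum_i\Big(\frac{\beta_i}4+\frac{8\lambda\kappa}\mu\E_i[\mathbf 1_{\mathcal G_i}\rho_i]+\frac{e_i}{64}\Big).
\end{equation}
The quantity $\E_i\Delta_i$ is the mean of $(f+s_i)(x_f)-(f+s_i)(x_{f'})\in[0,74]$ over independent $f,f'\sim P_i$. Pairs with a member outside $\mathcal G_i$ contribute at most $148(\beta_0+\beta_i)$.

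Conditionally on both lying in $\mathcal G_i$, the draws $f,f'$ are still i.i.d., so the shaping terms cancel in expectation. If $P_i(\mathcal G_i)>0$, apply Lemma 3 to this conditional law with $g=f^{(i)}$, and multiply by $P_i(\mathcal G_i)^2$. In every case we obtain
\begin{equation}\label{eq:positive}
\E_i\Delta_i\le148(\beta_0+\beta_i)+\sqrt{ke_i}+\frac{2\kappa}\mu\E_i[\mathbf 1_{\mathcal G_i}\rho_i]+2p_i(b_i).
\end{equation}
We have $592\tau\lambda M\le1/2$, $592\lambda\le1/4$, and $4\lambda\sqrt{ke_i}\le e_i/64+256\lambda^2k$. Substituting \eqref{eq:negative} and \eqref{eq:positive} into \eqref{eq:onestep} therefore yields
\[
\E\frac{\Psi_{t+1}}{\Psi_t}\le\exp\Big(256\tau\lambda^2kM+8\tau\lambda\sum_ip_{t,i}(b_{t,i})\Big).
\]

\emph{Step 3: summation.} The potential changes only at steps in $\cT_\ell$. Dividing it by the product of the preceding bounds gives a nonnegative supermartingale. Also $\log\Psi_1\le L+\tau M\log|W|$. By Markov's inequality,
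\[
\log\Psi_{T+1}\le6L+\tau M\log|W|+256\tau\lambda^2kMT+8\tau\lambda\sum_{t\in\cT_\ell}\sum_ip_{t,i}(b_{t,i}).
\]
For a lower bound, keep only $\phi^\circ$ and the heads $w_i^\circ$ in $\Psi_{T+1}$. Put $h_{t,i}=(f_i^\circ-f^{(i)})(x_{t,i})$. With sums over $t\in\cT_\ell$ and $i\in[M]$, bound \eqref{eq:approx} gives $\sum h_{t,i}^2\le8$. The sub-Gaussian supermartingale then gives $-\sum h_{t,i}\eta_{t,i}\le4+5L$. Hence
\[
\log\Psi_{T+1}\ge\tau\lambda\sum_{t\in\cT_\ell}\sum_i\Big(\Delta_{t,i}(f_i^\circ)-\frac{32\kappa}\mu\rho_{t,i}(f_i^\circ)\Big)-C\tau L .
\]
Compare the two bounds, divide by $\tau\lambda$, and apply \eqref{eq:tuning}. A union bound over $\ell$ completes the proof. \qed

\bigskip\noindent
\textit{Proof of Theorem 1.}
For every step $t$, whichever layer plays it, define
\[
r^\ell_t=\sum_i\big(f^{(i)}(x^\star_{t,i})-p^\ell_{t,i}(f^{(i)})\big),\qquad
B^\ell_t=\sum_ib^\ell_{t,i}(x^\star_{t,i}),\qquad
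\bar B^\ell_t=\sum_ip^\ell_{t,i}(b^\ell_{t,i}).
\]
All three are predictable and lie in $[0,2M]$. Evaluating the shaped reward at $x^\star_{t,i}$ and using \eqref{eq:approx} gives
\[
\sum_i\Big(\Delta^\ell_{t,i}(f^\circ_i)-8p^\ell_{t,i}(b^{\ell+1}_{t,i})\Big)\ge r^\ell_t+64B^\ell_t-8B^{\ell+1}_t-64\bar B^\ell_t-\frac8T .
\]
By Lemmas 1 and 4 and by \eqref{eq:tuning},
\begin{equation}\label{eq:layer}
\sum_{t\in\cT_\ell}\big(r^\ell_t+64B^\ell_t\big)\le8\sum_{t\in\cT_\ell}B^{\ell+1}_t+64\sum_{t\in\cT_\ell}\bar B^\ell_t+C\Gamma .
\end{equation}

The training and holdout steps of a layer have the same probability and use the same action distributions. Two uses of \eqref{eq:chernoff}, followed by Lemma 2 for each task and $\mu\ge1$, give
\[
\sum_{t\in\cT_\ell}\bar B^\ell_t\le4\sum_{t\in\cH_\ell}\sum_ib^\ell_{t,i}(x_{t,i})+CML\le4M(2k+C\mu d\Lambda)+CML\le C\Gamma .
\]

Put $\pi_{J+1}=\pi_J$, so that $\pi_\ell\le2\pi_{\ell+1}$ for all $\ell\in[J]$. Let $\mathcal R_\ell=\pi_\ell\sum_{t=1}^Tr^\ell_t$ and $U_\ell=\pi_\ell\sum_{t=1}^TB^\ell_t$. By \eqref{eq:chernoff},
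\[
\mathcal R_\ell+64U_\ell\le2\sum_{t\in\cT_\ell}\big(r^\ell_t+64B^\ell_t\big)+CML,\qquad
\sum_{t\in\cT_\ell}B^{\ell+1}_t\le4U_{\ell+1}+CML .
\]
Together with \eqref{eq:layer}, these bounds give
\[
\mathcal R_\ell+64U_\ell\le64U_{\ell+1}+C\Gamma .
\]
Sum over $\ell\in[J]$. Since $U_1\ge0$ and $U_{J+1}=2^{-J}MT\le M$, we get $\sum_\ell\mathcal R_\ell\le CJ\Gamma$.

The regret at step $t$ lies in $[0,2M]$ and has conditional mean $\sum_\ell2\pi_\ell r^\ell_t$. A last use of \eqref{eq:chernoff} gives $\Reg(T)\le4\sum_\ell\mathcal R_\ell+10ML\le CJ\Gamma$. The uses of \eqref{eq:chernoff} fail with total probability at most $\delta/3$. \qed

\section{Lower Bound Analysis}

In both proofs we bound the regret averaged over a prior. Some instance in its support has at least this regret.

\subsection{Oblivious Contexts}

In this subsection let $N=\lfloor e^{L_0}\rfloor$ and $\cX=[N]\times\{\pm1\}$. Given a matrix $S\in\{\pm1\}^{N\times N}$, define for $z\in[N]$
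\[
g_z(a)=\begin{cases}1&a=z,\\ S_{za}/\sqrt d&a\ne z,\end{cases}
\qquad\phi_z(a,\sigma)=\sigma g_z(a)e_1,
\]
where $e_1$ is the first basis vector of $\R^k$. Let $\Phi=\{\phi_z:z\in[N]\}$.

\medskip\noindent
\textbf{Lemma 5.} \textit{For some $S$, we have $\dim_E(\cF,\epsilon)\le200d$ for all $\epsilon>0$.}

\medskip\noindent
\textit{Proof.}
Let $n=40d$. For a set $A$ of $n$ columns, define a graph $G_A$ on the rows. Join $z\ne z'$ if the product $S_{za}S_{z'a}$ takes one of its two values at most $n/4$ times over $a\in A$.

Choose $S$ uniformly at random. By Hoeffding's inequality, a given pair is joined with probability at most $2e^{-n/8}=2e^{-5d}$. For pairs that form a forest these events are independent, because the sign products along its edges are independent. The probability that some $G_A$ contains a forest with $n$ edges is thus at most
\[
N^{3n}(2e^{-5d})^n\le(2e^{-2d})^n<1 .
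\]
Fix an $S$ for which there is no such forest. Every $G_A$ then has fewer than $2n$ non-isolated vertices.

Take inputs $(a_j,\sigma_j)$ and witnesses $h_j$, $j\in[m]$, as in Definition 1, and suppose that $m>n$. We can write
\[
|h_j(a,\sigma)|=|w_jg_{z_j}(a)-w'_jg_{z'_j}(a)|
\]
with $z_j\ne z'_j$ and real coefficients satisfying $|w_j|\ge|w_j'|$ and $w_j\neq0$. If both functions in $h_j$ use the same row, we merge them and take $w'_j=0$. The right side does not depend on $\sigma$, so the $a_j$ are distinct.

For $a\notin\{z_j,z_j'\}$, the value $|h_j(a,\sigma)|$ depends only on $S_{z_ja}S_{z'_ja}$. For one of the two values of this product, it is at least $|w_j|/\sqrt d$. Moreover $|h_j|\le2|w_j|$ everywhere.

Let $A=\{a_1,\dots,a_n\}$, and let $V$ be the set of non-isolated vertices of $G_A$. For $j>n$, the sum of $h_j^2$ over the first $n$ inputs is less than $4w_j^2$. One value of the product therefore occurs at most $4d+2\le n/4$ times on $A$. Hence $z_j,z_j'\in V$.

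Let $I=\{j\in[m]:a_j\notin V\}$, so that $|I|\ge m-2n$. Consider $j\in I$ with $j>n$ and $j\ne\min I$. For each earlier $l\in I$, the value of $|h_j|$ at the $l$th input is smaller than at the $j$th. So $S_{z_ja_l}S_{z'_ja_l}=-S_{z_ja_j}S_{z'_ja_j}$. Rows $z_j$ and $z_j'$ thus agree up to a global sign on $\{a_l:l\in I,\ l<j\}$, and cease to do so when $a_j$ is added.

Each such $j$ strictly refines the partition of $V$ given by agreement up to sign. There can be at most $2n-1$ refinements. Thus $m-3n-1\le2n-1$, and $m\le5n=200d$. \qed

\bigskip\noindent
\textit{Proof of Theorem 2.}
Use the matrix of Lemma 5, and put
\[
\zeta=\frac18\max\Big\{\frac{L_0}M,\sqrt{\frac{L_0}M}\Big\},\qquad\varepsilon=1\wedge\sqrt{\frac{d\zeta}T}.
\]
Draw $z$ uniformly and let $\phi^\star=\phi_z$. Let $\theta_i=w_ie_1$, with independent uniform $w_i\in\{\pm\varepsilon\}$. Let $E$ be the event that some task ever plays $(z,1)$ or $(z,-1)$. Outside $E$, every play loses at least $\varepsilon(1-1/\sqrt d)\ge\varepsilon/2$. We show that $E$ has probability at most $1/2$.

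Consider a modified experiment $\bar P$, in which the reward of $(a,\sigma)$ at step $t$ of task $i$ is $\sigma S_{za}Y_{t,i}$. Here $Y_{t,i}=w_i/\sqrt d+\eta'_{t,i}$, with i.i.d.\ standard Gaussian $\eta'_{t,i}$. By the symmetry of the Gaussian, this experiment has the same law as the true one until an input with $a=z$ is first chosen. So $E$ has the same probability in both.

Let $P_0$ be the modified experiment with $Y_{t,i}=\eta'_{t,i}$. Under $P_0$ the observations are independent of $z$. Hence $P_0(E)\le MT/N$, and
\[
\log\frac1{P_0(E)}\ge L_0-\log(2MT)\ge\frac{3L_0}4 .
\]

We use the following standard bound. If $v$ is a bounded random vector and $v'$ is an independent copy, then
\begin{equation}\label{eq:chi}
\KL\big(\E_v\,\mathcal N(v,I)\,\|\,\mathcal N(0,I)\big)\le\log\E e^{\ip{v}{v'}} .
\end{equation}
It follows from Jensen's inequality, since $\E e^{\ip{v}{v'}}$ is the second moment of the likelihood ratio.

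In $\bar P$ and $P_0$, the transcript is the same function of $z$, the agent's random seed and the array $Y$. The columns of $Y$ for different tasks are independent. Data processing and \eqref{eq:chi} give, for the joint laws of $z$ and the transcript,
\[
\KL(\bar P\,\|\,P_0)\le M\log\cosh(T\varepsilon^2/d)\le M\min\{\zeta,\zeta^2/2\}\le L_0/8 .
\]
Applying data processing to the indicator of $E$,
\[
\bar P(E)\log\frac1{P_0(E)}\le\KL(\bar P\,\|\,P_0)+\log2\le\frac{3L_0}8 .
\]
So $\bar P(E)\le1/2$, and $\E\Reg(T)\ge MT\varepsilon/4$. The theorem follows because $M\zeta\ge(L_0+\sqrt{ML_0})/16$. \qed

\subsection{Adaptive Contexts}

\textit{Proof of Theorem 3.}
Put $m=k-1$, $K=\lfloor d/k\rfloor$ and $\varepsilon^2=mK/(4T)$. Then $m\varepsilon^2\le dk/(4T)\le1/4$.

\emph{Step 1: the construction.} Take $K$ disjoint blocks of $k$ coordinates in $\R^d$, and let $\phi_l$ extract block $l$. Draw $z\in[K]$ and $w_1,\dots,w_M\in\{\pm\varepsilon\}^m$ uniformly and independently. Set $\phi^\star=\phi_z$ and $\theta_i=(w_i,1/2)$.

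The context rule is defined recursively. Let $\hat w_{t,i,l}\in[-\varepsilon,\varepsilon]^m$ be the posterior mean of $w_i$ given the history before step $t$ and the hypothesis $z=l$. It is a function of the history alone. For each $l\in[K]$ and $\sigma\in\{\pm1\}^m$, the set $\cX_{t,i}$ contains the vector that vanishes outside block $l$ and equals
\[
\Big(\frac\sigma{2\sqrt m},\ -\frac{\ip{\sigma}{\hat w_{t,i,l}}}{\sqrt m}\Big)
\]
on that block. These vectors and the heads have norm at most one. The mean reward of this input is
\begin{equation}\label{eq:centered}
\mathbf 1\{l=z\}\,\frac{\ip{\sigma}{w_i-\hat w_{t,i,z}}}{2\sqrt m}.
\end{equation}
Its absolute value is at most $\sqrt m\,\varepsilon\le1/2$.

Condition on $z$, the history and the current inputs. The heads are independent, since the likelihood factorizes over tasks, and \eqref{eq:centered} has mean zero. Every algorithm therefore has expected reward zero. Maximizing \eqref{eq:centered} over $(l,\sigma)$ gives
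\begin{equation}\label{eq:bayesreg}
\E\Reg(T)=\frac1{2\sqrt m}\sum_{t,i}\E\|w_i-\hat w_{t,i,z}\|_1 .
\end{equation}

\emph{Step 2: the true block is rarely played.} Let $F$ be the fraction of the $MT$ plays that lie in block $z$.

In model (a), under the conditioning above, the rewards at each step are independent signs with mean zero. The transcript is therefore independent of $z$, and $\E F=1/K$.

In model (b), let $P$ be the joint law of $z$ and the transcript. Let $P_0$ be their law when all rewards are independent standard Gaussians and the context rule is unchanged. A play outside block $z$ has the same conditional reward law under both. For a play in block $z$, let $v,v'$ be independent posterior draws of \eqref{eq:centered}. They are centered and $|vv'|\le m\varepsilon^2\le1/4$, so
\[
\E e^{vv'}\le1+\E[vv']+\E[(vv')^2]\le1+(m\varepsilon^2)^2 .
\]
The chain rule, \eqref{eq:chi} and $T\ge Md^2k^2$ give
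\[
\KL(P\,\|\,P_0)\le MT(m\varepsilon^2)^2\,\E F\le\E F/16 .
\]
Under $P_0$, the variable $F\in[0,1]$ has mean $1/K$. By the Donsker--Varadhan inequality,
\[
\E F\le\KL(P\,\|\,P_0)+\log\E_{P_0}e^F\le\frac{\E F}{16}+\frac{e-1}K .
\]
Hence $\E F\le2/K$.

\emph{Step 3: the heads stay uncertain.} Let $v_{ij}$ be the total variation distance between the laws of $z$ and the transcript given $w_{ij}=\varepsilon$ and given $w_{ij}=-\varepsilon$.

Fix all parameters and flip $w_{ij}$. The context rule, as a function of the history, does not change. The mean reward of a given input changes only for task $i$ in block $z$, and there by $\varepsilon/\sqrt m$. Each such play contributes at most $4\varepsilon^2/(3m)$ to the KL divergence in model (a), by the $\chi^2$ bound for means in $[-1/2,1/2]$. It contributes $\varepsilon^2/(2m)$ in model (b).

Averaged over $i$ and the prior, the expected number of such plays is $T\,\E F$. By Step 2, the average divergence is at most $1/3$ in both models. Convexity of total variation, Pinsker's inequality and Jensen's inequality give
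\[
\frac1{Mm}\sum_{i,j}v_{ij}\le\sqrt{1/6}\le\frac12 .
\]

Let $\hat w$ be the $j$th coordinate of $\hat w_{t,i,z}$. The quantity $\E|\hat w|/\varepsilon$ equals the total variation distance above, computed for $z$ and the history before step $t$. It is therefore at most $v_{ij}$. Since $w_{ij}\in\{\pm\varepsilon\}$ has posterior mean $\hat w$,
\[
\E|w_{ij}-\hat w|=\varepsilon-\E\hat w^2/\varepsilon\ge\varepsilon-\E|\hat w|\ge\varepsilon(1-v_{ij}).
\]
Substituting into \eqref{eq:bayesreg}, and using $m\ge k/2$ and $K\ge d/(2k)$, we obtain
\[
\E\Reg(T)\ge\frac{MT\sqrt m\,\varepsilon}4=\frac{Mm\sqrt{KT}}8\ge\frac{M\sqrt{dkT}}{24}.
\]
This proves the theorem. \qed

\end{document}
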